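# An Approximation Scheme for Planar Routing Problems with Stochastic Release Dates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a single uncapacitated vehicle that makes repeated trips from a depot to deliver goods whose arrival times at the depot are random. Customer locations are known, a trip cannot be changed once it has started, and the expected completion time is minimized. The release dates may be arbitrarily correlated, provided their evolution can be sampled given the past. In the Euclidean plane and on undirected planar graphs we give, for every fixed $\varepsilon>0$, a polynomial time policy within a factor $1+\varepsilon$ of the optimal adaptive policy. The policy reoptimizes over a sampled scenario tree. The key result is that the size of this tree need not depend on the number of customers.

## 1 Introduction

A distribution center usually starts its deliveries before all the goods of the day have come in. Each time the vehicle is at the depot, the dispatcher decides whether to send it out and which goods to leave for a later trip. Archetti, Feillet and Speranza [3] formalized this situation as the Traveling Salesman Problem with release dates (TSP-rd) and solved it in polynomial time on a star and on a line. Delivery deadlines and faster algorithms on such graphs were studied later (see [20] and [8]).

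In practice the suppliers' trucks do not arrive at known times. Replacing release dates with arrival intervals is one of the directions left open in [3], and the version with stochastic release dates was introduced in [2]. This problem and its relatives are usually solved by reoptimization, often over sampled scenarios (see [2], [6] and [17]). These methods come without a guarantee with respect to the optimal policy.

A guarantee is easily obtained by waiting for all the goods and then following an $\alpha$-approximate tour. This rule has ratio $1+\alpha$, that is, $5/2$ with Christofides' algorithm (see [1]) and $2+\varepsilon$ in the plane or on a planar graph (see [4] and [13]). We know of no better guarantee for the stochastic problem in the plane or on planar graphs.

The difficulty is the number of possible decisions. With $n$ customers there are up to $2^n$ ways to load the vehicle, and the usual analysis of sampling asks for a number of scenarios proportional to $n$ (see [15]). Each scenario has its own tours, whereas the planar approximation schemes can optimize only a bounded number of interacting tours (see Sitters [22], who also treats deterministic release dates for latency problems). For multistage covering and network design problems, sampling is known to give constant or logarithmic ratios (see [12] and [24]).

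In this paper we remove this difficulty for the plane and for undirected planar graphs. We prove that a number of scenarios depending only on $\varepsilon$ is enough to evaluate all loading decisions simultaneously. This yields a polynomial time approximation scheme with respect to the optimal adaptive policy, under arbitrary correlations. The proof rests on a structural result: up to a small error, all tours of a planar graph are generated by one tree of local choices whose depth is bounded. The constants grow extremely fast as $\varepsilon$ decreases, so the result concerns complexity and does not provide a practical sample size.

Section 2 defines the problem and lists the results. Section 3 proves the structural result, and Section 4 derives the sampling bound and the policy. Section 5 concludes.

## 2 The Traveling Salesman Problem with stochastic release dates

A depot and $n$ customers are given. The traveling times $t_{ij}$ are either shortest path distances in an undirected planar graph with positive rational lengths, or Euclidean distances between rational points of the plane. In both cases we call the instance *planar*.

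The goods of customer $i$ reach the depot at a random time $r_i\ge0$. We write $r_{\max}=\max_i r_i$ and assume $\mathbb E[r_{\max}]<\infty$. The *history* at a given time is everything observed so far. It includes which goods have arrived and when, and it may include other information, such as the positions of the suppliers' trucks. Dispatching decisions do not affect it.

The distribution is accessed through a *sampler*. Given the history at one time, the sampler draws the history at a requested later time from its conditional distribution. A call counts as one step.

One uncapacitated vehicle performs routes one after the other. A route leaves with some released goods and returns after delivering all of them. A *policy* chooses the departures and the routes from the current history, possibly at random. Let $C$ be the time at which the last route ends. The *stochastic TSP-rd(time)* is to minimize $\mathbb E[C]$. We denote by OPT the infimum over all policies, with no limit on their computing time.

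Table 1 lists the results. For fixed values of the parameters, each policy runs in polynomial time and uses a number of samples independent of the instance.

| Problem (planar instances) | Fixed parameters | Guarantee | Reference |
|---|---|---|---|
| Stochastic TSP-rd(time) | $\varepsilon$ | factor $1+\varepsilon$ | Theorem 4 |
| Expected distance with due periods, every customer eventually released | $\varepsilon$, number of periods | factor $1+\varepsilon$ | Corollary 1 |
| Convex, nondecreasing, 1-Lipschitz cost of the tour lengths | $\eta$, number of stages | error $\eta$ times the length of the graph | Theorem 3 |

Table 1: Guarantees with respect to the optimal adaptive policy

## 3 Catalogues of tours in a planar graph

Let $G$ be a connected planar graph with a depot, positive edge lengths $w$ and total length $W$. A *tour* is a multiset of edges, with at most two copies of each, that is connected, contains the depot and has even degrees. The empty tour visits only the depot. By removing pairs of copies, any closed walk from the depot becomes a tour that visits the same vertices and is no longer. Every tour has length at most $2W$.

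**Definition 1.** A *catalogue of order $q$* is a rooted tree with at most $q$ levels and the following data.

- Each node $x$ has a possibly empty vertex set $V_x$ and a weight $w_x\ge0$. The sets $V_x$ partition the vertices of $G$, and $\sum_x w_x\le W$.
- Each node has at most $q$ *options*, and the root has one. An option $o$ of $x$ has a length $\ell(o)\in[0,2w_x]$, *serves* a subset of $V_x$, and *allows* a nonempty set of options of each child.

A *selection from $(x,o)$* takes $o$ at $x$ and, at each descendant, an option allowed by the one taken at its parent. Its length is the sum of the lengths of its options, and it serves the union of their sets. We require that one selection from $(x,o)$ serves a set $S(x,o)$ containing the sets served by all the others. We call it a *greatest* selection.

The catalogue is *$\eta$-accurate* if two conditions hold for selections from the root:

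(a) every selection can be turned in polynomial time into a tour that visits the served vertices and is longer by at most $\eta W$;

(b) for every tour, some selection serves all its vertices and is longer by at most $\eta W$.

A node may have any number of children. On a star, for example, the root has one child per customer, whose two options are to visit that customer or not.

### 3.1 Properties

A *bond* of a connected graph is an edge cut whose two sides are connected. The first property follows Klein's idea of contracting edges chosen by a layering of the dual graph [14]. Its proof adapts to edges the vertex deletion argument of Dvořák and Sereni [10].

**Property 1.** *For every $\eta>0$ there is an integer $b$ such that one can find in polynomial time an edge set $Z$ with $w(Z)\le\eta W/2$ for which every bond of the contracted graph $G/Z$ has at most $b$ edges.*

Proof: A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge joins an ancestor to a descendant. Its paths then have fewer than $2^d$ vertices.

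We first prove the following claim by induction on $\kappa$. A chordal graph whose cliques have at most $\kappa$ vertices has a random spanning subgraph, of treedepth at most some $d(\kappa,\mu)$, that misses each edge with probability at most $\mu$.

The case $\kappa=1$ is trivial. Otherwise, take the breadth-first layers of each component. Each layer is chordal and has cliques of size at most $\kappa-1$, since a larger clique and the contracted earlier layers would give a $K_{\kappa+1}$ minor. Moreover, if $Y$ is a component of the graph induced by the layers after layer $i$, its neighbors in layer $i$ form a clique $K_Y$. Indeed, two nonadjacent neighbors would lie on a chordless cycle through $Y$ and the earlier layers. Delete edges in three ways:

1. Apply the induction hypothesis in each layer with probability $\mu/(2\kappa^2)$.
2. Delete all edges between layers $i$ and $i+1$ for $i$ in a random residue class modulo $p=\lceil2/\mu\rceil$.
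3. Delete all edges between $Y$ and $K_Y$ whenever an edge of $K_Y$ was deleted.

Each edge is deleted with probability at most $\mu$. Consider a remaining component of layer $i+1$. It lies in one set $Y$, so its remaining neighbors in layer $i$, if any, lie in an intact clique. They therefore lie on one root path of the forest of layer $i$. Attach the tree of the component below the deepest of them. The resulting forest has at most $p\,d(\kappa-1,\mu/(2\kappa^2))$ levels, which proves the claim.

Now take the breadth-first layers of the planar dual of $G$, ignoring loops and treating parallel edges as one. As in Baker's method [5], delete the edges between layers $i$ and $i+1$ for $i$ in a random residue class modulo $p'=\lceil4/\eta\rceil$. A planar graph of radius $p'$ has treewidth at most $3p'$ (see [10, Theorem 9]). Hence what remains is contained in a chordal graph with cliques of size at most $3p'+1$, which can be found in polynomial time [7]. Apply the claim to it with $\mu=\eta/4$.

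Let $Z$ consist of the edges of $G$ whose duals were deleted, so that $\mathbb E[w(Z)]\le\eta W/2$. The bonds of $G/Z$ are the dual cycles that avoid $Z$, and these have bounded length. Since only union bounds were used, one residue class can be shared by all calls at the same level of the induction. There are thus boundedly many outcomes, and we keep the best. □

The next property is the graph case of a result of Seymour (see [9]). Two vertices joined by parallel edges count as a 2-connected graph.

**Property 2.** *Let $F$ be a bond with the largest number of edges in a 2-connected graph. Every bond of either side of $F$ has fewer than $|F|$ edges.*

Proof: Let the sides be $P$ and $Q$, and suppose that a bond with at least $|F|$ edges splits $P$ into $P_1$ and $P_2$. If both parts are adjacent to $Q$, the edges leaving $P_1$ form a bond larger than $F$, a contradiction.

So suppose that only $P_2$ is adjacent to $Q$. No vertex separates $P_1$ from $Q$. By Menger's theorem, $P_2$ contains two disjoint paths from neighbors of $P_1$ to neighbors of $Q$. Extend them to a partition of $P_2$ into two connected sets. The edges leaving each set form a bond, and the two sizes add up to at least $2|F|+2$. This is again a contradiction. □

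Until the end of Section 3.4 we work in $G/Z$ with its loops removed. We use a parameter $\theta\in(0,1)$ that will be fixed there.

### 3.2 Tours inside a block

A *block* is a bridge or a maximal 2-connected subgraph. The *top* of a block $B$ is its vertex closest to the depot. A *$B$-tour* is a tour of $B$ with the top as depot. The restriction of any tour to $B$ is a $B$-tour.

For a connected edge set $X\subseteq B$, the *boundary* $\partial X$ consists of the vertices of $X$ that are the top or are incident with an edge of $B\setminus X$. The other vertices of $X$ are *inner*.

We decompose $B$ into a tree of *pieces*, with $B$ as its root. A piece is either *solid*, meaning a single edge or a 2-connected graph, or a *segment*, defined below. Single edges are the leaves.

To split any other solid piece $X$, remove a largest bond $F$ of $X$, found by enumeration. Mark $\partial X$ and the ends of $F$. Call a block of either side *plain* if it has exactly two boundary vertices, each unmarked and contained in exactly two blocks of that side. The plain blocks form maximal *chains*, in which consecutive blocks share a vertex.

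Cut each chain greedily into at most $2/\theta+1$ consecutive parts, each a single block or of length at most $\theta w(X)$. A part with several blocks is a segment, and its children are its blocks. The children of $X$ are the edges of $F$, the blocks that are not plain, and the parts of the chains.

Every vertex of $B$ other than the top is *assigned* to the lowest piece of which it is an inner vertex.

The decomposition satisfies the following bounds.

- By Property 2, the tree has at most $h=2b$ levels. Thus the lengths of all pieces add up to at most $h\,w(B)$.
- Each side of $F$ has at most $b$ end blocks. Indeed, $X$ is 2-connected, so each end block contains an end of $F$ that is not a cut vertex of the side.
- A child of $X$ therefore has at most $|\partial X|+2b$ boundary vertices, and all boundaries have size bounded in terms of $b$.
- The block tree of each side has boundedly many leaves and marked vertices. Hence the number of chains of $X$, and the number of blocks that are not plain, are at most some $a=a(b)$.
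- A solid piece consequently has at most $s=s(b,\theta)$ children and at most $s$ assigned vertices.

A $B$-tour *uses* a piece if it contains one of its edges. It *crosses* a plain block if it connects the two boundary vertices within that block. A segment is *irregular* if it is used but not all its blocks are crossed. A $B$-tour with no irregular segment is *regular*.

To *fill* a used piece $X$ is to add two copies of each of its unused edges. This costs at most $2w(X)$ and gives another $B$-tour. It creates no irregular segment, because the segments inside $X$ become crossed and those containing $X$ were already used.

**Property 3.** *Every $B$-tour can be extended to a regular one at cost at most $4ah\theta\,w(B)$.*

Proof: A $B$-tour is connected to the top, which lies in no chain. It therefore has no edge strictly between two uncrossed blocks of a chain. So only the segments containing the first or the last uncrossed block of a chain can be irregular. Fill all irregular segments. Those that are children of a solid piece $X$ cost at most $2a\cdot2\theta w(X)$. Summing over $X$ gives the bound. □

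**Property 4.** *Let $M(v)\ge0$ be given for every vertex $v$ of $B$ other than the top. Some of these vertices can be chosen as anchors so that:*

1. *the other vertices have total $M$-value at most $(2sh/\theta)\,w(B)$;*
2. *every nonempty regular $B$-tour can be extended to a regular one that visits all anchors, at cost at most $2\theta$ times the $M$-value of the anchors it misses.*

Proof: A *compartment* of a solid piece $X$ is either one vertex assigned to $X$ or the set of inner vertices of one child of $X$. Start with all vertices other than the top as anchors. While a compartment of some $X$ contains anchors and their total value is below $w(X)/\theta$, discard these anchors. Each of the at most $2s$ compartments of $X$ is emptied at most once. This proves the first statement.

Given a nonempty regular $B$-tour, call a used solid piece *defective* if one of its compartments contains anchors and none of them is visited. Let $v$ be a missed anchor, and let $X$ be the lowest used piece of which $v$ is an inner vertex. The piece $X$ is not a segment, since a used segment has all its children used and all its assigned vertices visited. So $X$ is solid, and $v$ is either assigned to $X$ or inner to an unused child. In both cases $X$ is defective.

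Filling the maximal defective pieces therefore reaches every anchor. Each such piece $X$ costs at most $2w(X)$, and its inner vertices include missed anchors of value at least $w(X)/\theta$. These pieces have disjoint sets of inner vertices, which proves the second statement. □

### 3.3 Tours across blocks

The blocks form a forest, in which the children of $B$ are the blocks whose top is a vertex of $B$ other than its top. This forest may be very deep. We reduce its depth by forcing most blocks to be used together with their parent.

Let $W(B)$ be the length of $B$ and its descendants. Choose the anchors of each block by Property 4, with $M(v)$ equal to the sum of $W(B')$ over the blocks $B'$ with top $v$.

We classify the blocks from the leaves upward. The *cluster* of $B$ consists of $B$ and the clusters of its tied children. The block $B$ is *tied* if its top is an anchor of its parent and its cluster has length at most $\theta W(B)$. All other blocks are *free*. The clusters of the free blocks partition the blocks.

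A free block has the depot as its top, or has a top that is not an anchor, or has a cluster longer than $\theta W(B)$. Summing over these three cases gives

$$\sum_{B\text{ free}}W(B)\le KW,\qquad K=1+\frac{2sh}{\theta}+\frac1\theta .$$

Let $D=\lceil K/\theta\rceil$. Call a free block *deep* if it has exactly $D$ free proper ancestors. No deep block descends from another, and each edge in or below a deep block is counted at least $D$ times in the sum above. Hence

$$\sum_{B\text{ deep}}W(B)\le\theta W. \tag{1}$$

**Definition 2.** A tour is *normal* if the following holds for every block $B$ that it uses and that has no deep proper ancestor. If $B$ is deep, the tour contains every edge of $B$ and its descendants twice. Otherwise, its restriction to $B$ is regular and visits all anchors of $B$, and the tour uses every tied child of $B$.

**Property 5.** *For every tour there is a normal tour that visits all its vertices and is longer by at most $(4ah+6)\theta W$.*

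Proof: We proceed in four steps.

1. Make the tour regular in each used block. By Property 3, this costs at most $4ah\theta W$.
2. Extend it to the anchors of each used block. The blocks below a missed anchor are unused, so those below different missed anchors of used blocks form disjoint families. The missed anchors thus have total value at most $W$, and the cost is at most $2\theta W$.
3. For each unused tied block $B$ whose parent is used, add every edge of its cluster twice. The top of $B$ is an anchor, so the tour stays connected. None of these blocks descends from another, so the cost is at most $\sum2\theta W(B)\le2\theta W$.
4. For each used deep block, take every edge in or below it exactly twice. By (1), this costs at most $2\theta W$. □

### 3.4 A polynomial time procedure for the construction of a catalogue

A *trace* on a piece $X$ is a multiset of its edges, with at most two copies of each, that is empty or satisfies four conditions:

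- the inner vertices have even degree;
- every component meets $\partial X$;
- no segment contained in $X$, including $X$ itself, is irregular;
- every anchor that is an inner vertex of $X$ is visited.

The nonempty traces on a whole block $B$ are exactly the nonempty regular $B$-tours that visit all anchors.

The *pattern* of a trace lists its vertices of odd degree and, for each component, the set of boundary vertices in that component, called a *class*. The restriction of a trace to a child is a trace. Conversely, the patterns of traces on the children determine whether their sum is a trace on $X$. They also determine its pattern and which of the vertices assigned to $X$ it visits. Filling a nonempty trace with pattern $p$ gives a trace whose pattern $\bar p$ has the same odd vertices and the single class $\partial X$.

**The tree.** The root holds and serves the depot. Each free block without a deep proper ancestor has a *cluster node*. Its parent is the root if the top of the block is the depot. Otherwise its parent is the piece to which the top is assigned.

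The cluster node of a deep block $B$ is a leaf of weight $W(B)$. It holds all vertices in or below $B$ except the top of $B$. Any other cluster node has as its children the piece trees of the blocks in its cluster. A piece holds its assigned vertices. A single edge has its length as weight, and all remaining weights are zero. The tree has at most $1+(D+1)(h+1)$ levels.

**Options of a piece.** For a single edge, the options are its traces, with their lengths. For any other piece, they are the lists of patterns that its traces induce on its child pieces, and they have length zero. An option serves the assigned vertices that the corresponding traces visit.

If an option lists the pattern $p$ for a child, it allows the options of that child with pattern $p$. If $p$ is nonempty, it also allows those with pattern $\bar p$.

A solid piece has boundedly many options. A segment has at most three: it is unused, or all its blocks are crossed with odd ends, or all are crossed with even ends. The options can be computed from the leaves upward.

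**Options of a cluster node.** These are *off* and *on*. The parent's option always allows *off*, and it allows *on* if it serves the top of the free block. For a deep block, *on* serves all vertices of the node at length $2W(B)$, and *off* serves none at length zero. Otherwise, *off* allows only the option of the empty trace in each block of the cluster, and *on* allows all the other options.

**Theorem 1.** *For every $\eta>0$ there is an integer $q$ such that every connected planar graph has an $\eta$-accurate catalogue of order $q$. For fixed $\eta$ it can be built in polynomial time.*

Proof: Use the construction above with $\theta=\eta/(4ah+6)$, assuming $\eta\le1$. The number of levels and the numbers of options depend only on $\eta$.

*Greatest selections.* Nothing is served below an empty pattern or below *off*. Below *on*, we can double all edges and switch on all lower clusters, which serves everything. Below a nonempty pattern $p$, take a trace with that pattern and fill it. Its options are allowed and serve all inner vertices, so all lower clusters can again be switched on. Thus, given an option, each child's subtree either can be served completely or cannot be served at all. A greatest selection follows.

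*From tours to selections.* The restrictions of a normal tour define a selection of the same length that serves all its vertices. Property 5 then gives (b).

*From selections to tours.* Let $\tau$ be the multiset of edges chosen at the leaves. We claim that $\tau$ *realizes* the pattern $p$ of the option selected at each piece $X$. This means that the restriction of $\tau$ to $X$ has the odd vertices listed in $p$, that each class lies in one component, and that each component contains a class.

The claim is clear for single edges. A multiset that realizes $\bar p$ is connected and contains the whole boundary, so it also realizes $p$. By induction, $\tau$ therefore realizes the patterns that the option of $X$ lists for its children. Compare $\tau$ with a trace on $X$ that defines this option. The parities agree. Boundary vertices of children that are connected in the trace are connected in $\tau$, and every component of $\tau$ in $X$ contains a class of some child. This proves the claim for $X$.

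Hence $\tau$ restricts to a nonempty $B$-tour in each block of a cluster that is on, and it visits all served vertices. It also visits all anchors of such a block. Indeed, a nonempty option serves its assigned anchors and lists a nonempty pattern for every child with an inner anchor. The top of every used block, tied or free, is therefore the depot or is visited in the parent block. So $\tau$ is a tour, and it has the length of the selection.

*Undoing the contraction.* Replace each vertex of $G/Z$ in the catalogue by the vertices contracted into it. A tour of $G$ projects to a tour of $G/Z$ that is no longer, so (b) still holds. To lift a tour of $G/Z$, take a spanning tree of each visited component of $Z$, and add each of its edges once or twice so that all degrees become even. This costs at most $2w(Z)\le\eta W$, which gives (a). □

## 4 The dynamic problem

We first study a fixed number of interacting tours. We then solve a dispatching problem with a fixed number of stages, and finally reduce the stochastic TSP-rd(time) to it.

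### 4.1 Routing with a fixed number of tours

Fix an integer $m$. A *demand* $z$ gives each vertex $v$ a nonempty family $z(v)$ of subsets of $\{1,\dots,m\}$, closed under taking supersets. A list of $m$ tours *satisfies* $z$ if, for every $v$, the set of indices of the tours visiting $v$ belongs to $z(v)$. For selections, read "serving" in place of "visiting".

A function $\psi:\mathbb R^m\to\mathbb R$ is *admissible* if it is convex, nondecreasing and 1-Lipschitz in the $\ell_1$ norm. The cost of $m$ tours is the value of $\psi$ at their vector of lengths.

**Property 6.** *Fix $m$ and $\eta$. Given a connected planar graph, a demand and an admissible $\psi$ computable in polynomial time, one can find in polynomial time $m$ tours that satisfy the demand and whose cost is within $\eta W$ of the minimum.*

Proof: Take a $\gamma$-accurate catalogue with $\gamma=\eta/(3m)$. If it has $n'$ nodes, round the option lengths down to multiples of $\gamma W/n'$. There are then polynomially many possible length vectors.

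From the leaves upward, compute for each node and each $m$-tuple of options the vectors attained by selections that satisfy the demand in the subtree. This only requires checking $V_x$ and adding the children one at a time. Convert the best solution at the root into tours. Condition (b), the rounding and condition (a) each cost at most $m\gamma W$. □

A *scenario* $\omega$ consists of a demand $z_\omega$ and an admissible function $\psi_\omega$ with $\psi_\omega(0)=0$. Let $\Phi(z,\omega)\in[0,2mW]$ be the minimum $\psi_\omega$-cost of $m$ tours that satisfy both $z$ and $z_\omega$. In our application, $z$ describes the goods left at the depot and $\omega$ describes the future.

**Theorem 2.** *For every $m$ and $\eta>0$ there is $\nu_0$ with the following property. For every connected planar graph, every distribution of scenarios, and independent samples $\omega_1,\dots,\omega_\nu$ with $\nu\ge\nu_0$,*

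$$\mathbb E\max_z\Big|\frac1\nu\sum_{i=1}^\nu\Phi(z,\omega_i)-\mathbb E_\omega\Phi(z,\omega)\Big|\le\eta W .$$

Proof: We approximate $\Phi$ by a formula of bounded depth and bound the Rademacher complexity of that formula.

*Three rules.* For fixed samples and independent uniform signs $\sigma_i$, let

$$\rho(\varphi)=\mathbb E_\sigma\max_z\frac1\nu\sum_i\sigma_i\varphi(z,\omega_i).$$

(i) We have $\rho(\varphi+\varphi')\le\rho(\varphi)+\rho(\varphi')$ and $\rho(\alpha\varphi)=|\alpha|\rho(\varphi)$. If $\varphi$ does not depend on $z$, then $\rho(\varphi)=0$.

(ii) The minimum or maximum of $\varphi_1,\dots,\varphi_p$ has complexity at most $2\sum_j\rho(\varphi_j)$. Indeed, composition with a 1-Lipschitz real function does not increase $\rho$ [21, Lemma 26.9]. So $\min(\varphi,\varphi')=\varphi+\min(0,\varphi'-\varphi)$ has complexity at most $2\rho(\varphi)+\rho(\varphi')$, and we iterate.

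(iii) Fix a vertex set $U$ and an index set $A$. Let $\chi$ indicate that $A\notin z(v)\cap z_\omega(v)$ for some $v\in U$. Then $\chi=\chi_2(\omega)+\chi_1(z)(1-\chi_2(\omega))$ for two indicators $\chi_1$ and $\chi_2$. Hence $\rho(\chi)\le\frac1\nu\mathbb E_\sigma|\sum_i\sigma_i(1-\chi_2(\omega_i))|\le1/\sqrt\nu$.

*Linear costs.* Take a $\gamma$-accurate catalogue of order $q$, where $1/\gamma$ is an integer. Let $W_x$ be the total weight of the subtree of $x$.

For a tuple $o=(o_1,\dots,o_m)$ of options of $x$ and a vertex $v$ held in that subtree, put $A(v)=\{i:v\in S(x,o_i)\}$. Let $u(x,o)$ count the sets $A$ for which some $v$ with $A(v)=A$ has $A\notin z(v)\cap z_\omega(v)$. Because greatest selections exist, $u(x,o)=0$ exactly when $o$ can be extended to satisfy both demands in the subtree. By (iii), $\rho(u(x,o))\le2^m/\sqrt\nu$.

For $\lambda\in[0,1]^m$ and a child $y$ of $x$, define

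$$g_\lambda(y,o)=\min_{o'}\Big\{\sum_i\lambda_i\ell(o'_i)+\sum_{y'\text{ child of }y}g_\lambda(y',o')+2mW_y\,u(y,o')\Big\},$$

where $o'$ ranges over the tuples of options of $y$ allowed by $o$.

Let $P(y,o)$ be the set of length vectors of the allowed selections on the subtree of $y$ that satisfy both demands there. If this set is nonempty, induction gives $g_\lambda(y,o)=\min_{c\in P(y,o)}\lambda\cdot c$. The reason is that a feasible tuple has value at most $2mW_y$, while an infeasible one has at least that value.

There are at most $q^m$ tuples in each minimum and at most $q$ levels, and $\sum_{y'}W_{y'}\le W_y$. Rules (i) and (ii) therefore give, by induction on the height of $y$,

$$\rho(g_\lambda(y,o))\le C_1W_y/\sqrt\nu, \tag{2}$$

where $C_1$ depends only on $m$ and $q$.

*Convex costs.* Call a node *heavy* if it is the root or if $W_x>\gamma W$. There are at most $1+q/\gamma$ heavy nodes. Hence there are boundedly many ways $\pi$ to choose tuples at the heavy nodes, each allowed by the tuple at its parent. Let $\ell(\pi)$ be their total length vector, and let $u(\pi)=\sum_{x\text{ heavy}}u(x,\pi_x)$.

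The choice $\pi$ extends to a feasible solution exactly when $u(\pi)=0$. In that case the attainable length vectors form the Minkowski sum

$$P_\pi=\ell(\pi)+\sum_yP(y,\pi).$$

Here $y$ ranges over the non-heavy children of heavy nodes, and $\pi$ stands for its tuple at the parent of $y$.

By the Shapley–Folkman lemma [23], a point of the convex hull of a Minkowski sum in $\mathbb R^m$ is a sum of points of the individual hulls, all but $m$ of which lie in the sets themselves. Each $P(y,\pi)$ lies in $[0,2\gamma W]^m$. So the minima of $\psi_\omega$ over $P_\pi$ and over its convex hull differ by at most $2m^2\gamma W$.

Put $\psi^*_\omega(\lambda)=\max\{\lambda\cdot c-\psi_\omega(c):c\in[0,2W]^m\}$. The subgradients of $\psi_\omega$ lie in $[0,1]^m$, so the minimax theorem gives

$$\min_{c\in\operatorname{conv}P_\pi}\psi_\omega(c)=\max_{\lambda\in[0,1]^m}\Big(\min_{c\in P_\pi}\lambda\cdot c-\psi^*_\omega(\lambda)\Big).$$

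Rounding the coordinates of $\lambda$ up to multiples of $\gamma$ loses at most $2m\gamma W$. With $\lambda$ restricted to this grid, define

$$\Phi'(z,\omega)=\min_\pi\Big\{\max_\lambda\Big(\lambda\cdot\ell(\pi)+\sum_yg_\lambda(y,\pi)-\psi^*_\omega(\lambda)\Big)+2mW\,u(\pi)\Big\}.$$

The term with $\lambda=0$ is nonnegative. So an infeasible $\pi$ has value at least $2mW$ and does not affect the minimum. Passing between tours and selections changes the optimum by at most $m\gamma W$. Altogether, $0\le\Phi'\le2mW$ and $|\Phi-\Phi'|\le5m^2\gamma W$.

*Conclusion.* By (2) and the three rules, $\rho(\Phi')\le C_2W/\sqrt\nu$, where $C_2$ depends only on $m$ and $\gamma$. Let $d_z$ be the sample mean of $\Phi'(z,\cdot)$ minus its expectation. Symmetrization [21, Lemma 26.2] bounds both $\mathbb E\max_zd_z$ and $\mathbb E\max_z(-d_z)$ by $2\,\mathbb E\rho(\Phi')$.

For any fixed $z_0$ we have $\max_z|d_z|\le\max_zd_z+\max_z(-d_z)+|d_{z_0}|$, and $\mathbb E|d_{z_0}|\le2mW/\sqrt\nu$. The expectation in the theorem is thus at most

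$$10m^2\gamma W+(4C_2+2m)W/\sqrt\nu .$$

Choose first $\gamma$ and then $\nu_0$. □

### 4.2 A polynomial time policy for a fixed number of stages

The *staged problem* on $G$ has stages $0,\dots,k$, with histories $H_0,\dots,H_k$. Customers are located at vertices. When a customer is released, the history also reveals a *due stage* between the current stage and $k$.

At each stage the policy chooses one tour, which serves the waiting customers that it visits. Every released customer must be served by its due stage. If the tours have lengths $c_0,\dots,c_k$, the cost is $\psi_{H_k}(c_0,\dots,c_k)$. The function $\psi_{H_k}$ is admissible and computable in polynomial time, and $\psi_{H_k}(0)$ has finite expectation.

A *scenario tree* rooted at $H_j$ is built by giving each node of stage $i<k$ exactly $\nu_i$ children, drawn independently by the sampler. Its *tree problem* is to choose one tour per node so that all customers are served on time along every path from the root to a leaf. The objective is the average cost over the leaves, given the lengths of the tours already performed. The constraints form a demand and the objective is admissible, so Property 6 applies.

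**Algorithm 1** Policy for the staged problem

1. Set $\delta=\eta/((k+1)(2k+1))$.
2. At each stage $j=0,\dots,k$:
   - observe $H_j$ and draw a new scenario tree rooted at it;
   - solve the tree problem within $\delta W$ by Property 6;
   - perform the tour chosen for the root.

**Theorem 3.** *For fixed $k$ and $\eta$ there are numbers $\nu_0,\dots,\nu_{k-1}$, depending only on $k$ and $\eta$, for which the following holds. On every connected planar graph, Algorithm 1 runs in polynomial time and its expected cost exceeds the optimum of the staged problem by at most $\eta W$.*

Proof: Subtracting a quantity that no policy affects, we may assume $\psi_{H_k}(0)=0$. The *state* after stage $j$ consists of the set $U$ of waiting customers and the vector $c\in[0,2W]^{j+1}$ of past tour lengths.

Given $H_j$, let $Q_j$ be the optimal expected cost as a function of the state after stage $j$. Let $f_j$ be the same quantity as a function of the state before stage $j$. Then $Q_k=\psi_{H_k}$, the value $f_j$ is the minimum of $Q_j$ over the feasible tours of stage $j$, and $Q_j=\mathbb E[f_{j+1}\mid H_j]$. The optimum is $\mathbb E[f_0]$.

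Define $\hat Q_j$ and $\hat f_j$ by the same recursion on a scenario tree, with averages over the children in place of expectations. Then $\hat f_j$ is the optimum of the tree problem.

We choose $\nu_j$ for $j=k-1,\dots,0$ in this order. Fix $H_j$ and $c$. The value $\hat Q_j(U,c)$ is the average of $\hat f_{j+1}(U,c)$ over $\nu_j$ independent, identically distributed subtrees. These have the same shape, and their number $m$ of nodes is determined by $\nu_{j+1},\dots,\nu_{k-1}$.

The customers in $U$ impose a demand $z(U)$ that is the same for every subtree, because their due stages are known. The customers released later impose a demand that does not depend on $U$. Hence $\hat f_{j+1}(U,c)$ equals $\Phi(z(U),\omega)$ plus the value of the objective at zero lengths, where the scenario $\omega$ is defined by the subtree and by $c$. The added value lies in $[0,2(k+1)W]$ and does not depend on $U$. Its sample mean therefore has expected deviation at most $2(k+1)W/\sqrt{\nu_j}$.

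Both $\hat Q_j$ and its expectation are 1-Lipschitz in $c$. Apply Theorem 2 at each point of a grid of vectors $c$ with spacing $\delta W/(4(k+1))$. The size of this grid depends only on $k$ and $\delta$. We obtain a number $\nu_j$, independent of the instance and of $H_j$, such that

$$\mathbb E\sup_{U,c}|\hat Q_j-\mathbb E\hat Q_j|\le\delta W .$$

Let $e_j=\sup_{H_j}\mathbb E\sup_{U,c}|\hat Q_j-Q_j|$, so that $e_k=0$. The values $\hat f_{j+1}$ and $f_{j+1}$ are minima over the same tours, so $|\mathbb E\hat Q_j-Q_j|\le e_{j+1}$. Thus $e_j\le\delta W+e_{j+1}$, and $e_j\le k\delta W$ for all $j$.

The state reached by Algorithm 1 at stage $j$ satisfies $\hat Q_j\le\hat f_j+\delta W$. It therefore satisfies

$$Q_j\le f_j+\delta W+2\sup_{U,c}|\hat Q_j-Q_j| .$$

Along the run of the algorithm, this gives $\mathbb E[Q_j]\le\mathbb E[f_j]+(2k+1)\delta W$. Given $H_j$, the actual future is independent of the samples drawn so far, so $\mathbb E[f_{j+1}]=\mathbb E[Q_j]$. Summing over the $k+1$ stages proves the bound. All trees have bounded size, so the running time is polynomial. □

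### 4.3 A polynomial time policy for the stochastic TSP-rd(time)

Assume that $1/\varepsilon$ is an integer. Let $L$ be the length of a shortest route through all customers; the case $L=0$ is trivial. Using Christofides' algorithm, choose the unit of time so that $1\le L\le2$. Every policy has $C\ge1$ and $C\ge r_{\max}$.

We replace the instance by a planar graph $G$ that contains the depot and the customers. Its distances between them lie in $[t_{ij},(1+\varepsilon)t_{ij}]$, and its total length $W$ is at most a constant $\Lambda$ that depends only on $\varepsilon$. Such a graph can be found in polynomial time:

- For a planar graph, take Klein's subset spanner [13]. It preserves the distances between terminals within $1+\varepsilon$, and its length is $O(\varepsilon^{-4})$ times that of their minimum Steiner tree.
- In the plane, take a spanner of stretch $1+\varepsilon/3$ whose length is a constant times that of the minimum spanning tree (see [18] and [19]). Add a vertex at each crossing, and round each length up to a rational by a factor of at most $1+\varepsilon/3$.

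A tour of $G$ gives a route through the same customers that is no longer.

Let $k=1/\varepsilon^2$ and $T_j=j\varepsilon$, so that $T_k=1/\varepsilon$. Let $H_j$ be the history at time $T_j$, and give every released customer the due stage $k$. Let $J$ be the first stage $j\le k$ with $T_j\ge r_{\max}$, or $k$ if there is none. Define

$$\Psi=\max_{0\le j\le J}\Big(T_j+\sum_{i=j}^kc_i\Big),\qquad\Delta=\max(0,r_{\max}-T_k).$$

The function $\Psi$ is admissible and determined by $H_k$. Let $\Psi^*$ be the optimum of the staged problem with this cost.

**Property 7.** $\Psi^*+\mathbb E[\Delta]\le(1+9\varepsilon)\,\mathrm{OPT}$.

Proof: Simulate any policy for the original problem. At a stage $j<J$, take a shortest tour of $G$ through the customers whose routes depart in $(T_{j-1},T_j]$, where $T_{-1}=-\varepsilon$. At stage $J$, take a shortest tour through all other released customers. Afterwards take empty tours. This is a policy for the staged problem.

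Suppose first that $r_{\max}\le T_k$. For $j\le J$, the tours from stage $j$ onward replace routes that depart after $T_{j-1}$. Their total length is therefore at most $(1+\varepsilon)(C-T_{j-1})$. Hence $\Psi\le(1+\varepsilon)C+\varepsilon+\varepsilon^2\le(1+3\varepsilon)C$, and $\Delta=0$.

Suppose now that $r_{\max}>T_k$. Apart from the last one, the routes that depart in $(T_{j-1},T_{k-1}]$ have total length at most $T_k-T_j$. The customers of that last route can be visited by a route of length at most $2$, and so can those of stage $k$. Hence $\Psi\le(1+\varepsilon)(T_k+4)\le T_k+9$. Since $r_{\max}>1/\varepsilon$, we get $\Psi+\Delta\le r_{\max}+9\le(1+9\varepsilon)C$.

Taking expectations proves the property. □

**Theorem 4.** *For every fixed $\varepsilon>0$, the stochastic TSP-rd(time) on planar instances, given by a sampler, has a randomized polynomial time policy with expected completion time at most $(1+\varepsilon)\,\mathrm{OPT}$. The number of calls to the sampler depends only on $\varepsilon$.*

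Proof: Run Algorithm 1 with $\eta=\varepsilon/\Lambda$, so that $\mathbb E[\Psi]\le\Psi^*+\varepsilon$. The vehicle proceeds as follows.

1. For $j<J$, the tour chosen at time $T_j$ starts as soon as the previous ones have ended.
2. At time $T_J$, compute a tour through all customers still waiting in the staged problem, within $\varepsilon$ of the shortest such tour (Property 6 with $m=1$). This tour is performed next.
3. If $r_{\max}>T_k$, wait for the remaining goods and deliver them on one route of length at most $3$, given by Christofides' algorithm.

The tours that Algorithm 1 would choose at stages $J,\dots,k$ visit all the customers of step 2. So the tour of step 2 has length at most $c_J+\dots+c_k+\varepsilon$. It therefore ends by time $\Psi+\varepsilon$.

If step 3 occurs, then $\Psi\ge T_k$ and $\varepsilon r_{\max}>1$. In all cases,

$$C\le\Psi+\Delta+\varepsilon+3\varepsilon r_{\max}.$$

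We have $1\le\mathrm{OPT}$ and $\mathbb E[r_{\max}]\le\mathrm{OPT}$. Property 7 now gives $\mathbb E[C]\le(1+14\varepsilon)\,\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/14$ completes the proof. □

With known release dates no randomness is involved, and Theorem 4 is an approximation scheme for the TSP-rd(time) of [3] on planar instances. The same graph $G$ also handles a distance objective.

**Corollary 1.** *Consider a planar instance with a fixed number of periods and one route of unrestricted duration per period. Suppose that every customer is certain to be released, with a due period revealed at its release, and that a sampler is given. For every fixed $\varepsilon>0$, a polynomial time policy minimizes the expected total distance within a factor $1+\varepsilon$.*

Proof: Apply Theorem 3 to $G$ with cost $\sum_jc_j$ and $\eta=\varepsilon/\Lambda$. Passing to $G$ loses a factor $1+\varepsilon$, and the additive error is at most $\varepsilon$. Every policy travels at least $L\ge1$, so the ratio is at most $1+2\varepsilon$. Rescale $\varepsilon$. □

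## 5 Conclusions and future research

For one uncapacitated vehicle on a planar instance, uncertain release dates do not prevent near-optimal dispatching in polynomial time. Reoptimization over sampled scenario trees comes arbitrarily close to the optimal policy. The number of scenarios depends neither on the number of customers nor on how the arrivals are correlated.

Several questions remain. Our sample sizes are obtained by iterating a fast-growing function once per stage, and it would be valuable to know how small they can be. In Theorems 2 and 3, planarity is used only through Property 1, so extending that property would extend them to other graph classes. Finally, vehicle capacities, hard deadlines in continuous time and fleets of unbounded size are not covered by our arguments.

## References

[1] C. Archetti, D. Feillet, A. Mor, M.G. Speranza. An iterated local search for the Traveling Salesman Problem with release dates and completion time minimization. *Computers & Operations Research* 98, 2018.

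[2] C. Archetti, D. Feillet, A. Mor, M.G. Speranza. Dynamic traveling salesman problem with stochastic release dates. *European Journal of Operational Research* 280, 2020.

[3] C. Archetti, D. Feillet, M.G. Speranza. Complexity of routing problems with release dates. *European Journal of Operational Research* 247, 2015.

[4] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45, 1998.

[5] B.S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41, 1994.

[6] R. Bent, P. Van Hentenryck. Scenario-based planning for partially dynamic vehicle routing with stochastic customers. *Operations Research* 52, 2004.

[7] H.L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25, 1996.

[8] T. Clementino, R. de Freitas. Improving polynomial bounds for the Graphical Traveling Salesman Problem with release dates on paths. arXiv:2502.02680, 2025.

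[9] G. Ding, B. Oporowski, J. Oxley. On infinite antichains of matroids. *Journal of Combinatorial Theory B* 63, 1995.

[10] Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. arXiv:1907.12634, 2019. Their Theorem 9 is taken from [11].

[11] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica* 27, 2000.

[12] A. Gupta, M. Pál, R. Ravi, A. Sinha. Sampling and cost-sharing: approximation algorithms for stochastic optimization problems. *SIAM Journal on Computing* 40, 2011.

[13] P.N. Klein. A subset spanner for planar graphs, with application to subset TSP. *Proceedings of STOC*, 2006.

[14] P.N. Klein. A linear-time approximation scheme for TSP in undirected planar graphs with edge-weights. *SIAM Journal on Computing* 37, 2008.

[15] A.J. Kleywegt, A. Shapiro, T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization* 12, 2002.

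[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[17] Y. Li, C. Archetti, I. Ljubić. Reinforcement learning approaches for the orienteering problem with stochastic and dynamic release dates. arXiv:2207.00885, 2022.

[18] G. Narasimhan, M. Smid. *Geometric Spanner Networks*. Cambridge University Press, 2007.

[19] S.B. Rao, W.D. Smith. Approximating geometrical graphs via "spanners" and "banyans". *Proceedings of STOC*, 1998.

[20] D. Reyes, A.L. Erera, M.W.P. Savelsbergh. Complexity of routing problems with release dates and deadlines. *European Journal of Operational Research* 266, 2018.

[21] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014. The contraction lemma goes back to [16].

[22] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. arXiv:1307.4289, 2013.

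[23] R.M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica* 37, 1969.

[24] C. Swamy, D.B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM Journal on Computing* 41, 2012.
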